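\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\al}{\alpha_{t-}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{How far can regime-switching-induced shocks in $m$ stocks improve the
mean-variance frontier? Sharp worst-case rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
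\maketitle

\begin{abstract}
This paper determines how much regime risk a mean-variance (MV) investor can remove by trading $m$ stocks whose prices jump when the regime switches, in the model of Shi and Xu. Two features of the efficient frontier are considered. The first is the minimum variance, when the interest rate is regime-dependent and bounded and the instantaneous Sharpe ratio is bounded. The second is the distance of the Riccati solution, which determines the slope, from its complete-market value, when the interest rate is zero and only Brownian risk is rewarded, at a given bounded price. We take the best stocks for each Markov chain, the worst horizon in a fixed interval, and the worst chain, with no limit on the number of regimes. Both quantities then have exact order $m^{-2}$. For reversible chains with stationary initial law, the exact order is $m^{-1}e^{-2\pi\sqrt m}$. For chains with uniformly bounded switching rates, they equal $\exp(-2m\log m+O(m))$. The upper bounds use constant coefficients and no short sales. The lower bounds allow time-dependent coefficients, Poisson jumps and short sales.
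\end{abstract}

\section{Introduction}

Mean-variance (MV) analysis, which originates with Markowitz \cite{Ma}, summarizes a financial market by its efficient frontier. Dynamic versions of the problem were solved by Li and Ng \cite{LN} and by Zhou and Li \cite{ZL}. Zhou and Yin \cite{ZY} then let the coefficients depend on a Markov chain. Prices are continuous in their market, so a change of regime cannot be hedged. This affects the frontier in two ways. A random interest rate gives the vertex a positive variance, and a random market price of risk makes the frontier flatter than it would be if regime risk could be traded at no premium.

Shi and Xu \cite{SX} allowed stock prices to jump at the switching times. They expressed the frontier through a nonlinear Riccati system $P$ and two linear systems $h$ and $K$, and they treated the no-shorting constraint when the interest rate does not depend on the regime. Wu, Li, Xiong and Zhang \cite{WLXZ} have since solved the corresponding linear-quadratic problem with a multi-dimensional state and a uniformly convex cost. These results compute the frontier of a given market. They do not say how much the shocks can improve it. The general estimates in \cite{SX} are $K\geq0$ and exponential bounds on $P$, and the number of stocks appears in neither.

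It is known that regime risk can be spanned with about one asset per regime; see Norberg \cite{No} and Zhang, Elliott, Siu and Guo \cite{ZESG}. However, the number of regimes is large whenever the chain discretizes a factor or records durations. For interest rate risk, de Vries and Toda \cite{DT} find the best first-order hedge that a given set of bonds offers against prescribed moves of the yield curve. For the regime-switching frontier, we know of no earlier lower bound valid for every choice of $m$ assets, and of no rate in $m$ that is independent of the number of regimes.

In this paper we prove such bounds, and they match. We study the minimum variance, under bounds on the interest rate and the Sharpe ratio. We also study the gap between $P$ and its complete-market value, when the interest rate is zero and only Brownian risk carries a bounded premium. With the best $m$ stocks, the worst case over chains and over horizons in $(0,1]$ is the same for both:
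\begin{center}
\begin{tabular}{ll}
all chains & $\asymp m^{-2}$,\\[2pt]
reversible chains with stationary initial law & $\asymp m^{-1}e^{-2\pi\sqrt m}$,\\[2pt]
chains with uniformly bounded switching rates & $=\exp(-2m\log m+O(m))$.
\end{tabular}
\end{center}
The rates hold with and without short sales. In particular, the result on the minimum variance covers no-shorting with a regime-dependent interest rate, a case that \cite{SX} excludes.

We do not solve the Riccati system. We compare both quantities with the residual in a F\"ollmer--Schweizer decomposition \cite{FS}, by an estimate of the kind used by Monat and Stricker \cite{MS}. What remains is the approximation of a curve by a subspace. The tools for the reversible case are classical. The exponent $\pi\sqrt m$ comes from rational approximation, as developed by Newman \cite{Ne} and Ganelius \cite{Ga}. Our eigenvalue lemma adapts the Blaschke product method of Fisher and Micchelli \cite{FM}. Related decay of eigenvalues was found by Widom \cite{Wi} for Hankel matrices and by Penzl \cite{Pe} for symmetric Lyapunov equations.

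The difficulty particular to this model is that the stocks also change the curve to be approximated, because their risk premia alter the switching rates used for pricing. This effect can be strong enough for one stock to remove all the variance; see Remark \ref{rem:one}. We therefore build chains on which bounded premia have almost no effect. In the reversible case, the slow transitions back to a central regime are assembled from fast ones, and the branches are paired so that the premia in the central regime cancel.

Section \ref{sec:pf} formulates the problem, states the main theorem and gives the linear reduction. Sections \ref{sec:up} and \ref{sec:low} prove the upper and lower bounds. Section \ref{sec:con} contains closing remarks.

\section{Problem formulation and its linear reduction}\label{sec:pf}

We write $|\cdot|$ for the Euclidean norm and $\one$ for the vector of ones. The relation $x_m\asymp y_m$ means that $x_m/y_m$ lies between two positive constants. The longest horizon is normalized to $1$, which only fixes the unit of time. Constants $\bar r>0$, $\theta\geq0$ and $\Lambda>0$ are fixed throughout.

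Let $\alpha$ be a Markov chain with $\ell<\infty$ regimes and generator $Q=(q^{ij})$. Its switches from $i$ to $j$ are driven by a Poisson process $N^{ij}$ of rate $q^{ij}$. Let $W$ be a Brownian motion, and let $\Phi$ be a Poisson random measure with finite intensity $\nu$. Both have arbitrary finite dimension, and the three sources of noise are independent. A tilde denotes compensation. The initial regime has law $\varpi$ and is known to the investor, and $\E_i$ denotes expectation given $\alpha_0=i$. Sums over the destination $j$ of a switch omit the current regime.

\subsection{Problem formulation}

A \emph{market} with $m$ stocks is a choice of coefficients $(\mu,\sigma,\beta,\gamma)$ as in \cite{SX}. The vector $\gamma^{ij}_t\in\R^m$ contains the relative price shocks at a switch from $i$ to $j$. Put $b^i_t=\mu^i_t+\sum_jq^{ij}\gamma^{ij}_t$ and
\[
\dd M_t=\sigma^{\al}_t\dd W_t+\int\beta_t^{\al}(e)\,\tilde\Phi(\mathrm{d}t,\mathrm{d}e)
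+\sum_j\gamma_t^{\al j}\dd\tilde N_t^{\al j},
\qquad \dd\langle M\rangle_t=\Sigma_t^{\al}\dd t .
\]

\begin{assmp}\label{assu}
The coefficients are deterministic, Borel and bounded. All entries of $\beta$ and $\gamma$ exceed $-1$, and $\Sigma$ is uniformly positive definite.
\end{assmp}

Every market below satisfies this assumption, with bounds that may depend on the market. A portfolio is a predictable process $u$ with $\E\int_0^1|u_t|^2\dd t<\infty$ and values in $\Pi$, where $\Pi=\R^m$ or, if shorting is prohibited, $\Pi=\R^m_+$. If the interest rate in regime $i$ is $r^i$, the wealth satisfies
\begin{equation}\label{wealth}
\dd X_t=\big(r^{\al}X_{t-}+u_t^\top b_t^{\al}\big)\dd t+u_t^\top\dd M_t .
\end{equation}
We attach two problems to a generator $Q$ and a vector $r\in[0,\bar r]^\ell$.

\medskip\noindent\textbf{The vertex problem.}
The interest rate is $r$. A market is \emph{admissible} if its Sharpe ratio is at most $\theta$, that is,
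\begin{equation}\label{sharpe}
(b^i_t)^\top(\Sigma^i_t)^{-1}b^i_t\leq\theta^2\quad\text{for all }t,i.
\end{equation}
For $T\in(0,1]$ and $X_0=1$, let
\[
v^i(T)=\inf_u\Var_i(X_T).
\]
This is a lower bound for the variance at every target mean. If $\Pi=\R^m$ and all targets are feasible, then $v^i(T)=P_0^iK_0^i/(P_0^i(h_0^i)^2+K_0^i)$ in the notation of \cite[Theorem 3.3]{SX}.

\medskip\noindent\textbf{The slope problem.}
The interest rate in \eqref{wealth} is replaced by zero. The vector $r$ now only serves to parametrize the squared market price of risk $\kappa^i=\bar r-r^i$, so $\kappa$ is an arbitrary element of $[0,\bar r]^\ell$. A market is \emph{admissible} if
\begin{equation}\label{price}
b^i_t=\sigma^i_t\vartheta^i_t\quad\text{for some Borel function $\vartheta$ with }|\vartheta^i_t|^2=\kappa^i .
\end{equation}
For $X_0=-1$, let
\[
P^i(T)=\inf_u\E_i[X_T^2],\qquad y^i_T=\E_i\Big[e^{\int_0^T\kappa^{\alpha_t}\dd t}\Big],\qquad
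w^i(T)=P^i(T)-\frac1{y_T^i}.
\]
By \cite[Theorems 3.2 and 4.2]{SX}, $P^i(T)$ is the Riccati solution $P^i_0$ when $\Pi=\R^m$, and $P^i_{-,0}$ when $\Pi=\R^m_+$. The squared slope of the frontier is $1/P^i(T)-1$. Without shocks the least possible value of $P^i(T)$ is $\E_i[\exp(-\int_0^T\kappa^{\alpha_t}\dd t)]$, since the Riccati system is then linear. With shocks we still have $P^i(T)\geq1/y^i_T$. This is the Hansen--Jagannathan bound \cite{HJ}, which a complete market attains; see \eqref{pyth} below.

\medskip
We consider three classes of pairs $(Q,\varpi)$, each with $\ell$ unrestricted:
\begin{itemize}
\item $\cC_1$ contains all pairs;
\item $\cC_2$ contains those with $\varpi_i>0$ and $\varpi_iq^{ij}=\varpi_jq^{ji}$ for all $i,j$;
\item $\cC_3$ contains those with $-q^{ii}\leq\Lambda$ for all $i$.
\end{itemize}
Define
\[
\mathcal V_m(\cC)=\sup_{(Q,\varpi)\in\cC,\ r\in[0,\bar r]^\ell}\quad
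\inf_{\substack{\text{admissible markets}\\ \text{with $m$ stocks}}}\quad
\sup_{0<T\leq1}\ \sum_i\varpi_iv^i(T),
\]
and define $\mathcal W_m(\cC)$ in the same way for the slope problem, with $w$ in place of $v$.

\begin{thm}\label{main}
Let $\Pi=\R^m$ or $\Pi=\R^m_+$, and let $\mathcal Z$ stand for $\mathcal V$ or $\mathcal W$. Then, for $m\geq1$,
\[
\mathcal Z_m(\cC_1)\asymp\frac1{m^2},\qquad
\mathcal Z_m(\cC_2)\asymp\frac{e^{-2\pi\sqrt m}}{m},\qquad
\mathcal Z_m(\cC_3)=e^{-2m\log m+O(m)}.
\]
The constants depend only on $\bar r$, $\theta$ and, in the last case, $\Lambda$. The same estimates hold if the shocks are required to be independent of time and the supremum over $T$ is replaced by any single horizon $T\in[1/2,1]$. The first estimate also holds if $\cC_1$ is restricted to irreducible chains with stationary initial law.
\end{thm}

The proof is completed at the end of Section \ref{sec:low}.

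\begin{remark}
As $\varepsilon\to0$, the numbers of stocks needed to guarantee a gap of at most $\varepsilon$ in the three classes are therefore
\[
\asymp\varepsilon^{-1/2},\qquad \sim\frac{\log^2(1/\varepsilon)}{4\pi^2},\qquad
\sim\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)} .
\]
\end{remark}

\begin{remark}\label{rem:one}
The bound \eqref{sharpe} cannot be dropped. Take $c_1<c_2$ with $c_2>\bar r$, and a single stock with
\[
\mu^i=c_1-r^i,\qquad\gamma^{ij}=\frac{r^i-r^j}{c_2-r^i},\qquad\sigma=\beta=0.
\]
Let $\psi(\tau)=(e^{-c_1\tau}-e^{-c_2\tau})/(c_2-c_1)$, so that $\psi'=-c_1\psi+e^{-c_2\tau}$. Then
\[
u_t=(c_2-r^{\al})\psi(T-t)\geq0,\qquad X_t=e^{-c_2(T-t)}+(c_2-r^{\alpha_t})\psi(T-t)
\]
solve \eqref{wealth} with $X_0>0$ and $X_T=1$. If every regime can switch to one with a different interest rate, Assumption \ref{assu} holds, and $v^i(T)=0$ for all $i$ and $T$. For any other chain, a small volatility $\sigma$ gives $v^i(T)=O(\sigma^2)$. This example is a finite-state version of the linearity-generating and linear-rational models of \cite{Gab,FLT}.
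\end{remark}

\subsection{Linear reduction}

Given a market satisfying \eqref{sharpe}, put
\[
\hat q^{ij}_t=q^{ij}\big(1-(\gamma_t^{ij})^\top(\Sigma^i_t)^{-1}b^i_t\big),\qquad i\neq j.
\]
These are the switching rates under the minimal martingale measure, and they may be negative. Since $q^{ij}\gamma^{ij}_t(\gamma_t^{ij})^\top\leq\Sigma_t^i$, we have
\begin{equation}\label{qhat}
|\hat q^{ij}_t-q^{ij}|\leq\theta\sqrt{q^{ij}} .
\end{equation}
Let $g(t,T)\in\R^\ell$ solve the linear system
\begin{equation}\label{g}
\partial_tg^i=r^ig^i-\sum_j\hat q_t^{ij}(g^j-g^i),\qquad g(T,T)=\one,
\end{equation}
and define
\[
\rho^i(t,T)=\min_{a\in\R^m}\sum_jq^{ij}\big(g^j(t,T)-g^i(t,T)-a^\top\gamma^{ij}_t\big)^2,\qquad
D^i(T)=\E_i\int_0^T\rho^{\alpha_t}(t,T)\dd t .
\]
If $b=0$, then $g(t,T)=\bar g_{T-t}$, where
\[
A=\operatorname{diag}(r)-Q,\qquad \bar g_\tau=e^{-\tau A}\one=e^{-\bar r\tau}y_\tau .
\]

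\begin{lemma}\label{lem:low}
In an admissible market for the vertex problem,
\begin{equation}\label{gbound}
|g^i(t,T)|\leq e^{\theta^2/2}
\end{equation}
and $v^i(T)\geq e^{-2\theta^2}D^i(T)$. In an admissible market for the slope problem, $w^i(T)\geq e^{-3\bar r}D^i(T)$, where $D$ is computed for the market with the same $(\sigma,\beta,\gamma)$ and with $b=0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: An energy inequality.}
Suppose that
\[
\dd Y=(rY_-+\zeta^\top b)\dd t+\zeta^\top\dd M+\dd L,
\]
where $\zeta$ is square integrable and $L$ is a square integrable martingale with $L_0=0$ and $\langle L,M\rangle=0$. By \eqref{sharpe}, $2Y\zeta^\top b+\zeta^\top\Sigma\zeta\geq-\theta^2Y^2$. Since $r\geq0$, It\^o's formula for $e^{\theta^2t}Y_t^2$ gives
\begin{equation}\label{energy}
e^{\theta^2}\E_i[Y_T^2]\geq Y_0^2+\E_i\langle L\rangle_T .
\end{equation}

\textbf{Step 2: The vertex.}
Let $G_t=g^{\alpha_t}(t,T)$ and $\xi^i=(\Sigma^i)^{-1}\sum_jq^{ij}\gamma^{ij}(g^j-g^i)$. By \eqref{g},
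\[
\dd G=(rG_-+\xi^\top b)\dd t+\xi^\top\dd M+\dd L,\qquad
\dd L=\sum_j(g^j-g^{\al})\dd\tilde N^{\al j}-\xi^\top\dd M .
\]
The choice of $\xi$ gives $\langle L,M\rangle=0$. Keeping only the jumps of $L$ at the switches, we get $R:=\E_i\langle L\rangle_T\geq D^i(T)$. Taking $Y=G$ in \eqref{energy} yields $G_0^2+R\leq e^{\theta^2}$. The same argument started at time $t$ proves \eqref{gbound}.

Now take any portfolio, and put $z=\E_iX_T$ and $Y=X-zG$. By \eqref{energy} and the Cauchy--Schwarz inequality,
\[
e^{2\theta^2}\Var_i(X_T)\geq\big(R+G_0^2\big)\big((1-zG_0)^2+z^2R\big)\geq R .
\]

\textbf{Step 3: The slope.}
Let $\dd Z=-Z\vartheta^\top\dd W$ with $Z_0=1$. Then $\E[Z_t^2\mid\alpha]=\exp\int_0^t\kappa^{\alpha_s}\dd s$, and $ZX$ is a martingale by \eqref{price}. Put
\[
H_t=\frac{Z_te^{\bar r(T-t)}}{y^i_T},\qquad G_t=H_t\,\bar g^{\alpha_t}_{T-t},\qquad Y=X+G .
\]
Then $Y_0=0$ and $G_T=Z_T/y^i_T$. Since $\E_i[Z_TX_T]=-1$ and $1\leq y^i_T\leq e^{\bar r}$,
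\begin{equation}\label{pyth}
\E_i[Y_T^2]=\E_i[X_T^2]-\frac1{y_T^i},\qquad e^{-2\bar r}\leq\E[H_t^2\mid\alpha]\leq e^{2\bar r}.
\end{equation}
It\^o's formula gives
\begin{align}
\dd Y&=(\sigma^\top u-G_-\vartheta)^\top(\dd W+\vartheta\dd t)+\dd L,\label{Y}\\
\dd L&=\int u^\top\beta\,\tilde\Phi(\mathrm{d}t,\mathrm{d}e)
+\sum_j\big(u^\top\gamma^{\al j}+H_t(\bar g^j_{T-t}-\bar g^{\al}_{T-t})\big)\dd\tilde N^{\al j}.\notag
\end{align}
Here $\langle L,W\rangle=0$ and $\dd\langle L\rangle_t\geq H_t^2\rho^{\alpha_t}(t,T)\dd t$. Apply \eqref{energy} with $(M,b,r,\theta^2)$ replaced by $(W,\vartheta,0,\bar r)$. Together with \eqref{pyth}, this proves the last claim.
\end{proof}

For the opposite inequalities, write $\Gamma f(i)=\sum_jq^{ij}(f^j-f^i)^2$ for $f\in\R^\ell$. An \emph{$m$-scheme} consists of vectors $f_1,\ldots,f_m\in\R^\ell$ and bounded Borel functions $a_1,\ldots,a_m:[0,1]\to\R_+$. Its error is
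\[
U^i(T)=\E_i\int_0^T\Gamma\Delta_{T-t}(\alpha_t)\dd t,\qquad\text{where }
\Delta_\tau=\bar g_\tau-\sum_{k=1}^ma_k(\tau)f_k .
\]

\begin{lemma}\label{lem:up}
Fix an $m$-scheme and $\varepsilon>0$, and prohibit shorting. The vertex problem has an admissible market with $m$ stocks in which $v^i(T)\leq e^{4\bar r}U^i(T)+\varepsilon$. The slope problem has an admissible market with $m+1$ stocks in which $w^i(T)\leq e^{2\bar r}U^i(T)+\varepsilon$. Both markets have constant coefficients, and the bounds hold for all $i$ and all $T\leq1$.
\end{lemma}

\begin{proof}
Give stock $k$ the shocks $\gamma_k^{ij}=\varsigma(f_k^j-f_k^i)$, where $\varsigma>0$ is so small that $|\gamma^{ij}_k|<1$. Give it its own Brownian motion, with volatility $\eta>0$. Set $\beta=0$, and choose $\mu$ so that $b=0$.

For the vertex, start from the wealth $\bar g_T^i\geq e^{-\bar r}$ and hold $u_{k,t}=a_k(T-t)/\varsigma$. Then $Y_t=X_t-\bar g_{T-t}^{\alpha_t}$ starts at zero and satisfies
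\[
\dd Y=rY_-\dd t+\eta u^\top\dd W-\sum_j(\Delta^j_{T-t}-\Delta^{\al}_{T-t})\dd\tilde N^{\al j}.
\]
Gronwall's inequality gives $\E_i[(X_T-1)^2]\leq e^{2\bar r}U^i(T)+O(\eta^2)$, uniformly in $i$ and $T$. Divide the wealth and the portfolio by $\bar g^i_T$, and take $\eta$ small.

For the slope, reverse the signs of the shocks, keeping $b=0$ for these $m$ stocks. Add a stock with return $\sqrt{\kappa^{\al}}\dd t+\dd W_0$, where $W_0$ is a new Brownian motion. Then \eqref{price} holds with $\vartheta$ along $W_0$. Hold $G_{t-}\sqrt{\kappa^{\al}}$ in the new stock and $H_ta_k(T-t)/\varsigma$ in stock $k$. All positions are nonnegative. By \eqref{Y}, $Y$ is a martingale, and its jump at a switch from $i'$ to $j$ is $H_t(\Delta^j_{T-t}-\Delta^{i'}_{T-t})$. Hence \eqref{pyth} gives $w^i(T)\leq e^{2\bar r}U^i(T)+O(\eta^2)$.
\end{proof}

\section{MV frontiers attainable with $m$ stocks}\label{sec:up}

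We use the following inequality of Ganelius \cite{Ga}. It is the case of exponent one in \cite[Theorem 4.2]{TOS}, and the points can be made distinct by a small perturbation.

\begin{lemma}[Ganelius]\label{lem:gan}
There is an absolute constant $C_0$ such that, for every sufficiently large $n$, there are distinct $x_1,\ldots,x_n>0$ with
\[
\max_{0\leq x\leq1}\ x\prod_{k=1}^n\Big|\frac{x-x_k}{x+x_k}\Big|\leq C_0e^{-\pi\sqrt n}.
\]
\end{lemma}

\begin{thm}\label{th:up}
Let $r\in[0,\bar r]^\ell$ and $m\geq1$. In each of the following cases there is an $m$-scheme satisfying the stated bound for all $T\leq1$.
\begin{enumerate}
\item[(i)] For every $Q$, we have $U^i(T)\leq\bar r^2/m^2$ for all $i$.
\item[(ii)] If $(Q,\varpi)\in\cC_2$, then $\sum_i\varpi_iU^i(T)\leq C\bar r^2m^{-1}e^{-2\pi\sqrt m}$, with an absolute constant $C$.
\item[(iii)] If $(Q,\varpi)\in\cC_3$, then $U^i(T)\leq4\Lambda\big((2\Lambda+\bar r)^{m+1}/(m+1)!\big)^2$ for all $i$.
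\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1: Arbitrary chains.}
Let $\delta=1/m$ and $f_k=\bar g_{k\delta}$, and let $a_k$ be the indicator of $[k\delta,(k+1)\delta)$. Put $\psi_s=e^{-sA}r=-\partial_s\bar g_s$. For $\tau\in[k\delta,(k+1)\delta)$ with $k\geq0$, the vector $\Delta_\tau$ equals $-\int_{k\delta}^\tau\psi_s\dd s$ up to a multiple of $\one$. Hence
\[
\Gamma\Delta_\tau\leq\delta\int_0^{\delta\wedge\tau}\Gamma\psi_{\tau-s}\dd s .
\]
For $S\leq1$, the process $\psi_{S-t}^{\alpha_t}$ has drift $r^{\alpha_t}\psi_{S-t}^{\alpha_t}$ and terminal value $r^{\alpha_S}$. It\^o's formula for its square gives $\E_i\int_0^S\Gamma\psi_{S-t}(\alpha_t)\dd t\leq\bar r^2$. Taking $S=T-s$ and using Fubini's theorem, we obtain $U^i(T)\leq\delta^2\bar r^2$.

\textbf{Step 2: Reversible chains.}
By (i) we may assume that $m$ is large. Let $\mathcal H\subset L^2(0,1)$ have an orthonormal basis of bounded functions $a_1,\ldots,a_{m-1}$. Put $f_k=\int_0^1a_k(\tau)\bar g_\tau\dd\tau$ for $k<m$, and put $f_m=-\sum_{k<m}f_k$ and $a_m=0$. Adding one large constant to all the $a_k$ makes them nonnegative and leaves $\Delta$ unchanged. So we have an $m$-scheme.

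The matrix $A$ is self-adjoint and nonnegative on $L^2(\varpi)$, and
\[
\sum_i\varpi_i\Gamma f(i)=2\langle f,-Qf\rangle_\varpi\leq2\langle f,Af\rangle_\varpi .
\]
Let $c_l$ be the coordinates of $\one$ in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_l$. Since $A\one=r$, we have $\sum_l\lambda_l^2c_l^2\leq\bar r^2$. As a function of $\tau$, the $l$-th coordinate of $\Delta_\tau$ is $c_l$ times the component of $e^{-\lambda_l\tau}$ orthogonal to $\mathcal H$. By stationarity,
\begin{equation}\label{spec}
\sum_i\varpi_iU^i(T)\leq2\sum_l\lambda_lc_l^2\dist^2(e^{-\lambda_l\tau},\mathcal H)
\leq2\bar r^2\sup_{\lambda>0}\frac{\dist^2(e^{-\lambda\tau},\mathcal H)}{\lambda}.
\end{equation}

Let $d=\lceil8\sqrt m\rceil$ and $n=m-1-d$, and take $x_1,\ldots,x_n$ from Lemma \ref{lem:gan}. Let $\mathcal H$ be spanned by the polynomials of degree less than $d$ and the functions $e^{-z_k\tau}$, where $z_k=\sqrt m/x_k$. For $\lambda\leq\sqrt m$, Taylor's formula bounds the quotient in \eqref{spec} by
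\[
\frac{\lambda^{2d-1}}{(d!)^2}\leq\Big(\frac{e\sqrt m}{d}\Big)^{2d}\leq e^{-16\sqrt m}.
\]
For $\lambda=\sqrt m/x$ with $0<x\leq1$, we use the distance in $L^2(0,\infty)$ to the span of the exponentials, which is given by Cauchy's determinant. It bounds the quotient by
\[
\frac1{2\lambda^2}\prod_{k=1}^n\Big(\frac{\lambda-z_k}{\lambda+z_k}\Big)^2
=\frac{x^2}{2m}\prod_{k=1}^n\Big(\frac{x-x_k}{x+x_k}\Big)^2\leq\frac{C_0^2}{2m}e^{-2\pi\sqrt n}.
\]
Since $\sqrt n=\sqrt m-O(1)$, this proves (ii).

\textbf{Step 3: Bounded switching rates.}
Take $f_k=(-A)^k\one$ and $a_k(\tau)=\tau^k/k!$. In the maximum norm, $\|A\|\leq2\Lambda+\bar r$ and $\|e^{-\tau A}\|\leq1$. Taylor's formula gives $\|\Delta_\tau-\one\|_\infty\leq(2\Lambda+\bar r)^{m+1}/(m+1)!$. Finally, $\Gamma\Delta_\tau\leq4\Lambda\|\Delta_\tau-\one\|_\infty^2$.
\end{proof}

\section{MV frontiers beyond the reach of $m$ stocks}\label{sec:low}

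Each of our examples has a central regime $0$, called the hub, from which many switches are possible. For a continuous curve $\phi:[0,1/2]\to\R^n$, put
\[
\cT(\phi)=\min_{\dim E\leq m+1}\int_0^{1/2}\dist^2(\phi(\tau),E)\dd\tau,
\]
where $E$ runs over linear subspaces. Equivalently, $\cT(\phi)$ is the sum of all but the $m+1$ largest eigenvalues of $\int_0^{1/2}\phi\phi^\top\dd\tau$.

\begin{lemma}\label{lem:hub}
Suppose that $\mathbb P_0(\alpha_t=0)\geq p$ for all $t\leq1$. Let $\Psi:\R^\ell\to\R^n$ be linear, with $|\Psi f|^2\leq\sum_{j\neq0}q^{0j}(f^j)^2$. Consider a market with $m$ stocks such that
\begin{equation}\label{close}
|\Psi g(t,t+\tau)-\phi(\tau)|^2\leq\tfrac12\cT(\phi)\qquad\text{for }0\leq\tau\leq\tfrac12,\ 0\leq t\leq1-\tau .
\end{equation}
Then $\int_0^1D^0(T)\dd T\geq p\cT(\phi)/8$. If the shocks do not depend on time, then $D^0(T)\geq p\cT(\phi)/4$ for every $T\in[1/2,1]$.
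\end{lemma}

\begin{proof}
Let $E_t$ be the image under $\Psi$ of the span of $\one$ and the $m$ vectors $(\gamma^{0j}_{k,t})_j$, where $\gamma^{00}=0$. Then $\dim E_t\leq m+1$, and
\[
\rho^0(t,t+\tau)\geq\dist^2\big(\Psi g(t,t+\tau),E_t\big)\geq\tfrac12\dist^2(\phi(\tau),E_t)-\tfrac12\cT(\phi).
\]
For a fixed subspace, the integral of the right-hand side over $\tau\in[0,1/2]$ is at least $\cT(\phi)/4$. The two claims now follow from
\[
\int_0^1D^0(T)\dd T\geq p\int_0^{1/2}\!\!\int_0^{1/2}\rho^0(t,t+\tau)\dd\tau\dd t,\qquad
D^0(T)\geq p\int_0^{1/2}\rho^0(T-\tau,T)\dd\tau,
\]
since $E_t$ is constant in the second case.
\end{proof}

The reversible example needs lower bounds on individual eigenvalues of a Cauchy matrix. We use the Gantmacher--Krein theorem \cite[Chapter 5]{Pi}. It states that if all minors of a square matrix are positive, then its eigenvalues satisfy $s_1>s_2>\cdots>0$, and an eigenvector for $s_{d+1}$ has exactly $d$ sign changes once its zero entries are deleted.

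\begin{lemma}\label{lem:cauchy}
Let $J=\lceil\pi\sqrt m\rceil$, $n=4J(m+J)$ and $\delta=J/n$. For $\lambda_0>0$, put $\lambda_k=\lambda_0e^{k\delta}$ and $\omega_k=1/(n\lambda_k)$, $1\leq k\leq n$. The eigenvalues $s_1>\cdots>s_n$ of the matrix $\big(\sqrt{\omega_k\omega_l}/(\lambda_k+\lambda_l)\big)_{k,l=1}^n$ satisfy
\[
\sum_{j>m+1}s_j\geq\frac{e^{-2\pi\sqrt m-16}}{8\lambda_0^2}.
\]
\end{lemma}

\begin{proof}
All minors are positive by Cauchy's determinant formula. Fix $d\in\{m+1,\ldots,m+J\}$ and write $s=s_{d+1}$. It suffices to show that $Js$ is at least the stated bound.

\textbf{Step 1: Dividing out the zeros.}
Let $c$ be an eigenvector for $s$. Put $p_k=\sqrt{\omega_k}c_k$ and $F(z)=\sum_kp_k/(z+\lambda_k)$. The eigenvalue equation reads $sp_k=\omega_kF(\lambda_k)$.

Suppose that $n_0$ of the $p_k$ are nonzero. Then $F$ has at most $n_0-1$ zeros, counted with multiplicity. It has a zero between any two adjacent poles whose residues have the same sign, and this accounts for $n_0-1-d$ negative zeros. So $F$ has at most $d$ positive zeros $z_1,z_2,\ldots$, counted with multiplicity. Let
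\[
B(z)=\prod_j\frac{z-z_j}{z+z_j},\qquad f=F/B .
\]
The function $f$ has no positive zero, so we may assume that $f>0$ on $(0,\infty)$. It vanishes at infinity, and its only possible poles are simple ones at the points $-\lambda_k$. The residues there are $p_kB(\lambda_k)$, because $1/B(-z)=B(z)$. Therefore
\[
sf(z)=\sum_k\frac{sp_kB(\lambda_k)}{z+\lambda_k}=\sum_k\frac{\omega_kB(\lambda_k)^2f(\lambda_k)}{z+\lambda_k}.
\]
In particular $f$ decreases on $(0,\infty)$. Dividing by $f(z)$ gives
\[
s\geq\sum_{k:\,\lambda_k\leq z}\frac{\omega_kB(\lambda_k)^2}{z+\lambda_k},\qquad z>0 .
\]
Take $z=\lambda_0e^j$ and keep the terms with $z/e<\lambda_k\leq z$, for which $z+\lambda_k\leq4\lambda_k$. Summing over $j=1,\ldots,J$, we get
\begin{equation}\label{Js}
Js\geq\frac1{4\lambda_0^2}\cdot\frac1n\sum_{k=1}^ne^{-2k\delta}B(\lambda_k)^2 .
\end{equation}

\textbf{Step 2: A discrete form of Newman's estimate.}
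Discard each $k$ for which $|\log(\lambda_k/z_j)|<\delta$ for some $j$. The number $n'$ of remaining indices is at least $n-2d\geq n(1-1/(2J))$. Hence $n/n'\leq1+1/J$.

The $j$-th factor of $|B(\lambda_k)|$ equals $\tanh(|\log(\lambda_k/z_j)|/2)$. On each side of $z_j$, the remaining nodes lie at logarithmic distances at least $\delta,2\delta,\ldots$ from it. Moreover,
\[
2\sum_{l\geq1}\log\coth\frac{l\delta}2\leq\frac2\delta\int_0^\infty\log\coth\frac x2\dd x=\frac{\pi^2}{2\delta}.
\]
So the sum of $-\log\big(e^{-2k\delta}B(\lambda_k)^2\big)$ over the remaining indices is at most
\[
\delta n(n+1)+\frac{d\pi^2}\delta=n\Big(J+\delta+\frac{d\pi^2}J\Big)\leq n\big(2\pi\sqrt m+11\big),
\]
where we used $d\leq m+J$ and $\delta\leq1/20$. Since $J\geq4$, we also have $(2\pi\sqrt m+11)/J\leq5$. By the inequality of arithmetic and geometric means,
\[
\frac1n\sum_{k=1}^ne^{-2k\delta}B(\lambda_k)^2\geq\frac{n'}n\exp\Big(-\frac n{n'}\big(2\pi\sqrt m+11\big)\Big)\geq\frac12e^{-2\pi\sqrt m-16}.
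\]
Substituting this into \eqref{Js} finishes the proof.
\end{proof}

\begin{thm}\label{th:low}
There are positive constants $c$, depending only on $\bar r$, and $C$, depending only on $\bar r$ and $\Lambda$, with the following property. Put
\[
\varepsilon_1=cm^{-2},\qquad\varepsilon_2=cm^{-1}e^{-2\pi\sqrt m},\qquad\varepsilon_3=e^{-2m\log m-Cm}.
\]
For each $m\geq1$ and $a\in\{1,2,3\}$, there are $(Q,\varpi)\in\cC_a$ with $\varpi_0\geq1/9$ and $r\in[0,\bar r]^\ell$ such that every market with $m$ stocks satisfying \eqref{sharpe} has
\[
\int_0^1D^0(T)\dd T\geq\varepsilon_a .
\]
If its shocks do not depend on time, then $D^0(T)\geq\varepsilon_a$ for all $T\in[1/2,1]$. For $a=1,2$, the chain is irreducible and $\varpi$ is stationary.
\end{thm}

\begin{proof}
We verify the hypotheses of Lemma \ref{lem:hub} in each case, with $r^0=0$. Steps 1--3 involve a large integer $N$. In these steps, the constants in $O(\cdot)$ may depend on $m$, $\bar r$ and $\theta$, but not on $N$, $t$, $\tau$ or the market.

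\textbf{Step 1: Arbitrary chains.}
Let $n=2(m+2)$ and $\eta=\min(1,\bar r)/(8\pi n)$. For $1\leq k\leq n$, put
\[
F_k(\tau)=e^{-\bar r\tau/2}(1+\eta\sin2\pi k\tau),\qquad\varrho_k=-F_k'/F_k .
\]
Each $\varrho_k$ is Lipschitz, and $|\varrho_k-\bar r/2|\leq4\pi n\eta\leq\bar r/2$. Attach $n$ cycles to the hub:
\[
0\to(k,0)\to(k,1)\to\cdots\to(k,N-1)\to0 .
\]
The first arrow has rate $1/n$, and the others have rate $N$. Set $r^{(k,l)}=\varrho_k(l/N)$. The stationary law has $\varpi_0=1/2$, and we may take $p=e^{-1}$.

Let $N\geq\theta^2$. By \eqref{qhat}, the rates $\hat q$ out of the regimes $(k,l)$ are nonnegative and lie within $\theta\sqrt N$ of $N$. Fix $k$. Let $(I_s)_{s\geq t}$ be the counting process with $I_t=0$ that has these rates while $I<N$, and rate $N$ afterwards. By Doob's inequality, for $\tau\leq1/2$,
\[
\Big\|\sup_{t\leq s\leq t+\tau}\big|I_s/N-(s-t)\big|\Big\|_{L^2}\leq\frac{\theta+2}{\sqrt N}.
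\]
In particular, $I$ reaches $N$ by time $t+\tau$ with probability $O(1/N)$. Apply the Feynman--Kac formula to \eqref{g} along the cycle, stopped when $I$ reaches $N$. The boundary value $g^0$ is bounded by \eqref{gbound}, so
\[
g^{(k,0)}(t,t+\tau)=e^{-\int_0^\tau\varrho_k(s)\dd s}+O(N^{-1/2})=F_k(\tau)+O(N^{-1/2}).
\]

Take $(\Psi f)_k=f^{(k,0)}/\sqrt n$ and $\phi_k=F_k/\sqrt n$. To bound $\cT(\phi)$, enlarge $E$ by the vector $\one$. The functions $\sin2\pi k\tau$ are orthogonal on $[0,1/2]$, with squared norm $1/4$. Hence
\[
\cT(\phi)\geq e^{-\bar r/2}\,\frac{\eta^2}n\cdot\frac{n-m-2}4=\frac{e^{-\bar r/2}\eta^2}8 .
\]
This has order $m^{-2}$ and does not depend on $N$. For large $N$, \eqref{close} therefore holds in every market.

\textbf{Step 2: A reversible chain.}
Let $\lambda_0=2\bar r+2\pi\sqrt m+19$, and take $n$ and $\lambda_k$ from Lemma \ref{lem:cauchy}. For $1\leq k\leq n$ and $\iota\in\{0,1\}$, put $\lambda_{k\iota}=\lambda_k-\iota\bar r\geq\lambda_k/2$. Attach to the hub a branch consisting of a gate $\mathsf G_{k\iota}$ and a leaf $\mathsf L_{k\iota}$, with rates
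\[
0\xrightarrow{\ \lambda_k/n\ }\mathsf G_{k\iota},\qquad
\mathsf G_{k\iota}\xrightarrow{\ \lambda_{k\iota}N\ }0,\qquad
\mathsf G_{k\iota}\xrightarrow{\ N^2\ }\mathsf L_{k\iota},\qquad
\mathsf L_{k\iota}\xrightarrow{\ N\ }\mathsf G_{k\iota}.
\]
Let $r$ equal $\iota\bar r$ at the leaf and $0$ at the gate. There are $4n+1$ regimes.

The transition graph is a tree, so the chain is reversible. By detailed balance, a leaf has stationary mass $\varpi_0\lambda_k/(n\lambda_{k\iota})\leq2\varpi_0/n$, and its gate has $1/N$ times that mass. Thus $\varpi_0\geq1/9$. The spectral theorem gives $\mathbb P_0(\alpha_t=0)\geq\varpi_0$, so we may take $p=1/9$. Define
\[
(\Psi f)_k=\sqrt{\frac{\lambda_k}{2n}}\Big(f^{\mathsf G_{k1}}-\frac{\lambda_{k1}}{\lambda_k}f^{\mathsf G_{k0}}\Big),\qquad
\phi_k(\tau)=\frac{\bar r\,e^{-\lambda_k\tau}}{\sqrt{2n\lambda_k}} .
\]
The bound required of $\Psi$ holds because $0<\lambda_{k1}/\lambda_k\leq1$.

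The matrix $\int_0^\infty\phi\phi^\top\dd\tau$ is $\bar r^2/2$ times the matrix in Lemma \ref{lem:cauchy}. Also $\int_{1/2}^\infty|\phi|^2\dd\tau\leq\bar r^2e^{-\lambda_0}/(4\lambda_0^2)$. Therefore
\[
\cT(\phi)\geq\frac{\bar r^2}{\lambda_0^2}\Big(\frac{e^{-2\pi\sqrt m-16}}{16}-\frac{e^{-\lambda_0}}4\Big)
\geq\frac{\bar r^2}{32\lambda_0^2}e^{-2\pi\sqrt m-16}.
\]
This has order $m^{-1}e^{-2\pi\sqrt m}$ and does not depend on $N$.

\textbf{Step 3: The effect of the risk premia on this chain.}
It remains to check \eqref{close}. Fix $T$ and a branch. Let $x(\tau)$, $y(\tau)$ and $z(\tau)$ be the values of $g(T-\tau,T)$ at the gate, the leaf and the hub. They equal $1$ at $\tau=0$, and they are bounded by \eqref{gbound}. By \eqref{qhat} and \eqref{g},
\begin{align*}
x'&=\big(N^2+O(N)\big)(y-x)+\big(\lambda_{k\iota}N+O(\sqrt N)\big)(z-x),\\
y'&=-\iota\bar ry+\big(N+O(\sqrt N)\big)(x-y).
\end{align*}
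Subtracting gives $(x-y)'=-N^2(x-y)+O(N)$, so $x-y=O(1/N)$. In the derivative of $y+x/N$, the terms $\pm N(x-y)$ cancel. Since $\lambda_{k\iota}+\iota\bar r=\lambda_k$, we are left with
\[
(y+x/N)'=-\lambda_k(y+x/N)+\lambda_{k\iota}z+O(N^{-1/2}).
\]
Consequently,
\[
x(\tau)=e^{-\lambda_k\tau}+\lambda_{k\iota}\int_0^\tau e^{-\lambda_k(\tau-s)}z(s)\dd s+O(N^{-1/2}).
\]
The integral depends on the market, but it is the same for $\iota=0$ and $\iota=1$, and it cancels in $\Psi g$. As $1-\lambda_{k1}/\lambda_k=\bar r/\lambda_k$, we obtain
\[
\Psi g(T-\tau,T)=\phi(\tau)+O(N^{-1/2}).
\]
So \eqref{close} holds in every market once $N$ is large.

\textbf{Step 4: Bounded switching rates.}
Let $n=m+2$ and $\varpi_0=1$. From the hub, the chain jumps at rate $\Lambda/n$ to each of $n$ absorbing regimes, where $r^k=(k-1)\bar r/n$ for $1\leq k\leq n$. We may take $p=e^{-\Lambda}$. With $(\Psi f)_k=\sqrt{\Lambda/n}\,f^k$ and $\phi_k(\tau)=\sqrt{\Lambda/n}\,e^{-r^k\tau}$, we have $\Psi g(t,t+\tau)=\phi(\tau)$ in every market.

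Here $\cT(\phi)$ is the smallest eigenvalue. The substitution $x=e^{-\bar r\tau/n}$ maps $[0,1/2]$ onto an interval $I\subset(0,1]$ of length $|I|\asymp1/m$, and it gives
\[
\cT(\phi)\geq\frac\Lambda{\bar r}\min_F\int_IF(x)^2\dd x .
\]
The minimum is over polynomials of degree less than $n$ whose coefficient vector has Euclidean norm one.

By the three-term recurrence, the absolute values of the coefficients of the $j$-th Legendre polynomial sum to at most $3^j$. After an affine change of variable, each of the first $n$ orthonormal polynomials of $L^2(I)$ therefore has coefficient norm at most $\sqrt{2n/|I|}\,(12/|I|)^n$. Expanding $F$ in this basis and using the Cauchy--Schwarz inequality, we find
\[
\int_IF^2\dd x\geq\frac{|I|}{2n^2}\Big(\frac{|I|}{12}\Big)^{2n}=e^{-2m\log m+O(m)} .
\]
This settles the last case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bounds follow from Theorem \ref{th:low} and Lemma \ref{lem:low}, because $\varpi_0\geq1/9$ and all the $v^i$ and $w^i$ are nonnegative. For the slope problem we apply Theorem \ref{th:low} to the auxiliary market with $b=0$, which satisfies \eqref{sharpe}. These bounds hold for either choice of $\Pi$.

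The upper bounds follow from Theorem \ref{th:up} and Lemma \ref{lem:up} on letting $\varepsilon\downarrow0$. For the slope problem with $m\geq2$ we use an $(m-1)$-scheme, which does not change any of the three estimates. For $m=1$ we use the stock driven by $W_0$ alone, together with $w^i(T)\leq1$. All these markets have constant coefficients, and all the portfolios are nonnegative. The last two assertions of the theorem follow from the corresponding assertions of Theorem \ref{th:low}.
\end{proof}

\section{Conclusions}\label{sec:con}

We have found the worst-case rates at which shocks in $m$ stocks can close the gaps in the vertex and in the slope of the MV frontier, uniformly in the number of regimes. Reversibility of a stationary chain turns a polynomial rate into a root-exponential one, and a bound on the switching rates gives factorial decay. Short sales do not improve these rates. Neither do time-dependent coefficients, if the same stocks must serve all horizons.

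The upper bounds use stocks designed for the given chain, so a particular market may do much worse. The result on the slope assumes that jump risk carries no premium. We have not treated a prescribed nonzero price of regime risk, and we have not determined the leading constants.

\end{document}
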